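# Short Proofs for a Polyhedral Approach to Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two principal theorems of Torrico, Ahmed and Toriello on i.i.d. online bipartite matching. The first says that, with at least two arrival types, a left-star inequality defines a facet of the polytope of achievable matching probabilities if the star is non-empty and has fewer edges than there are arrivals. We prove it by changing the last decision of one policy, with no probability calculations and no circulant matrices. The second says that a value function approximation with non-negative coefficients reduces the dynamic programming LP to the dual of a static relaxation. We prove it by averaging one deterministic inequality.

## 1 Introduction

Online bipartite matching models the allocation of fixed resources, such as ads, to requests that must be served as they come. Karp, Vazirani and Vazirani [6] introduced it with adversarial arrivals, and Feldman et al. [3] initiated the study of independent arrivals from a known distribution. For the latter model, Torrico, Ahmed and Toriello [10] examined the polytope $Q$ of matching probabilities that online policies can achieve. They found valid inequalities for $Q$ and related them to value function approximations in the sense of [2, 9]. Torrico and Toriello [11] later studied a time-indexed polytope, and Poisson counterparts of the inequalities appear in the LPs of Huang and Shu [4] and Huang, Shu and Yan [5].

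The paper [10] makes two contributions, each with a principal theorem, and we prove both theorems. The only earlier arguments we know for them are those in [10].

- The **facet theorem** [10, Theorem 3.4] concerns the left-star inequalities. Its original proof rotates the order of the ads, expresses the resulting points through binomial tail probabilities, and invokes a non-singularity criterion for circulant matrices [7, Proposition 24]. Further constructions handle the edges outside the star. Our proof uses a single policy and changes its last decision. The resulting directions are unit vectors or differences of two, so their independence is immediate.

- The **correspondence theorem** [10, Theorem 4.7] is the most general of five results linking value function approximations to relaxations. In [10], four special cases are verified separately, the last by comparing eight sums of binomial expectations, and the general proof is left as a combination of these. We write the approximation as the expectation of one deterministic function and obtain all five results at once.

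Some ingredients come from [10]. Our base policy is one of their rotations, and they use a last-epoch match for certain edges in their Propositions 3.1 and 3.2. They also identify the constraint that forces dual feasibility, and they use the effect of raising both arguments of a minimum in their Theorem 4.6. Taking differences of tight points is a standard way to establish facets [8]. Averaging a bound computed with hindsight is familiar from information relaxations [1]; see also [12] for Bellman inequalities built on offline benchmarks. Our proofs do not invoke results from any of these works.

Section 2 fixes notation, Section 3 proves the facet theorem, and Section 4 proves the correspondence theorem. Section 5 closes with comments on scope.

## 2 Model and Formulation

Let $E \subseteq N \times V$ be the edge set of a bipartite graph between a set $N$ of $n$ *impression* types and a finite set $V$ of *ads*. Write $\Gamma(\cdot)$ for neighborhoods. In each of $T \geq 1$ epochs, an impression arrives whose type is an independent copy of the uniform random variable $\eta$ on $N$. A policy, possibly randomized, either matches it to an unused adjacent ad or discards it, without seeing later arrivals.

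Epochs are counted downward. In state $(t,i,S)$, an impression of type $i$ has just arrived, the unused ads are $S$, and $t-1$ arrivals are still to come. We identify a singleton with its element and write $B(t,\lambda)$ for a binomial random variable with $t$ trials and success probability $\lambda$.

A policy *achieves* the vector $z \in \mathbb{R}^E$ whose entry $z_{ij}$ is the probability that ad $j$ is matched to an impression of type $i$. The set $Q$ of achievable vectors is a polytope, being the convex hull of the finitely many vectors achieved by deterministic policies. Discarding every arrival shows that $0 \in Q$.

The LP form of the dynamic program that maximizes the expected number of matches is, with $v_0 \equiv 0$,

$$\min_v \ \mathbb{E}_\eta[v_T(\eta,V)] \tag{1a}$$

$$\text{s.t. } v_t(i,S\cup j) - \mathbb{E}_\eta[v_{t-1}(\eta,S)] \geq 1, \qquad t\in[T],\ (i,j)\in E,\ S\subseteq V\setminus j, \tag{1b}$$

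$$v_t(i,S) - \mathbb{E}_\eta[v_{t-1}(\eta,S)] \geq 0, \qquad t\in[T],\ i\in N,\ S\subseteq V, \tag{1c}$$

$$v \geq 0. \tag{1d}$$

## 3 Facets of the Achievable Region

Let $I\subseteq N$ and $J\subseteq V$. Each match between these sets consumes one arrival with type in $I$ and one ad in $J$. Taking expectations, every $z \in Q$ satisfies

$$\sum_{(i,j)\in E\cap(I\times J)} z_{ij} \leq \mathbb{E}[\min\{|J|, B(T,|I|/n)\}]. \tag{2}$$

For $I=\{i\}$ and $J\subseteq\Gamma(i)$, this is the *left-star* inequality

$$\sum_{j\in J} z_{ij} \leq \mathbb{E}[\min\{|J|, B(T,1/n)\}]. \tag{3}$$

The next statement combines Theorem 3.4 and Corollary 3.5 of [10].

**Theorem 3.1.** *Let $n\geq 2$, $i\in N$ and $\varnothing\neq J\subseteq\Gamma(i)$. If $|J|<T$ or $J=\Gamma(i)$, then* (3) *defines a facet of $Q$.*

*Proof.* Order the ads of $J$ and call the first one $j$. Let $\pi$ match each arrival of type $i$ to the first unused ad of $J$, if there is one, and discard all other arrivals. When $i$ arrives $b$ times, $\pi$ makes exactly $\min\{|J|,b\}$ matches. Hence its vector $\bar z$ satisfies (3) with equality.

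Suppose $\pi$ reaches a last-epoch state with probability $\rho>0$, and we change its action at that state only. No decision follows, so the new policy achieves $\bar z+\rho d$. Here $d$ is the unit vector of the new action's edge minus that of the old action's edge, with a discard counting as zero.

The policy $\pi$ can reach $(1,k,V)$ for every $k\in N$, because $n\geq2$ allows the first $T-1$ arrivals to avoid $i$. If $|J|<T$, it also reaches $(1,i,V\setminus J)$ when every arrival has type $i$. Writing $e_{k\ell}$ for the unit vectors of $\mathbb{R}^E$, we obtain one direction $d$ for each edge $(k,\ell)\neq(i,j)$:

- If $k\neq i$, match to $\ell$ at $(1,k,V)$ instead of discarding. Then $d=e_{k\ell}$.
- If $k=i$ and $\ell\in J$, match to $\ell$ at $(1,i,V)$ instead of to $j$. Then $d=e_{i\ell}-e_{ij}$.
- If $k=i$ and $\ell\notin J$, we have $J\neq\Gamma(i)$ and so $|J|<T$. Match to $\ell$ at $(1,i,V\setminus J)$ instead of discarding. Then $d=e_{i\ell}$.

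None of these $|E|-1$ directions changes the left-hand side of (3). They are linearly independent, since deleting coordinate $(i,j)$ leaves distinct unit vectors. The face defined by (3) therefore has dimension $|E|-1$. It excludes $0\in Q$, because the right-hand side of (3) is positive, so it is a facet. □

The assumption $n\geq2$ is tacit in [10], whose proof uses strictly decreasing binomial tails, and it cannot be dropped. For $n=1$, the polytope $Q$ is the truncated cube $\{z\in[0,1]^E:\sum_{e} z_e\leq T\}$. If $2\leq|J|\leq T$, then (3) is a sum of several bounds $z_{ij}\leq1$ and does not define a facet. In the theorem's other cases, (3) is a single such bound or the truncating inequality, and is a facet of this truncated cube.

## 4 Bounds Derived from Value Functions

Consider the relaxation that maximizes $\sum_{(i,j)\in E}z_{ij}$ over $z\geq0$ subject to (2) for all $I$ and $J$, together with

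$$\sum_{j\in\Gamma(i)}z_{ij}\leq T/n \quad (i\in N), \qquad \sum_{i\in\Gamma(j)}z_{ij}\leq 1 \quad (j\in V).$$

With multipliers $p_{IJ}$, $q_i$ and $r_j$ for these three families, its dual is

$$\min_{q,r,p\geq0}\ \frac{T}{n}\sum_{i\in N}q_i+\sum_{j\in V}r_j+\sum_{I,J}p_{IJ}\,\mathbb{E}[\min\{|J|,B(T,|I|/n)\}] \tag{4a}$$

$$\text{s.t. } q_i+r_j+\sum_{I\ni i,\ J\ni j}p_{IJ}\geq1,\qquad (i,j)\in E. \tag{4b}$$

Throughout, $I$ ranges over subsets of $N$ and $J$ over subsets of $V$. The following is Theorem 4.7 of [10].

**Theorem 4.1.** *For $q,r,p\geq0$ and $t\in[T]$, define*

$$v_t(i,S)=q_i+(t-1)\mathbb{E}_\eta[q_\eta]+\sum_{j\in S}r_j+\sum_{I,J}p_{IJ}\,\mathbb{E}\big[\min\{|J\cap S|,\ B(t-1,|I|/n)+\mathbf{1}_{\{i\in I\}}\}\big]. \tag{5}$$

*Then* (1a) *equals* (4a)*, and $v$ is feasible for* (1) *if and only if* (4b) *holds. Thus, restricting* (1) *to functions of this form yields* (4).

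*Proof.* For a vector of arrival counts $a\in\mathbb{Z}_+^N$, put $a(I)=\sum_{k\in I}a_k$ and

$$f(a,S)=\sum_{k\in N}q_ka_k+\sum_{\ell\in S}r_\ell+\sum_{I,J}p_{IJ}\min\{|J\cap S|,\ a(I)\}.$$

Every term is non-negative and non-decreasing in $a$ and $S$. Let $u_i$ be the unit vector of type $i$, so that $f(u_i,j)$ is the left-hand side of (4b). For $j\notin S$ we have

$$f(a+u_i,S\cup j)-f(a,S)\ \geq\ f(u_i,j), \tag{6}$$

because the linear terms gain $q_i+r_j$, each minimum with $i\in I$ and $j\in J$ gains one, and no other minimum decreases.

Let $A_t$ be the count vector of $t$ independent arrivals. Since $A_t(I)$ is distributed as $B(t,|I|/n)$, definition (5) says that, for $t \in [T]$,

$$v_t(i,S)=\mathbb{E}[f(A_{t-1}+u_i,S)], \qquad\text{and hence}\qquad \mathbb{E}_\eta[v_t(\eta,S)]=\mathbb{E}[f(A_t,S)]. \tag{7}$$

Taking $t=T$ and $S=V$ shows that the objectives agree. Moreover, $\mathbb{E}_\eta[v_{t-1}(\eta,S)]\leq\mathbb{E}[f(A_{t-1},S)]$ for all $t \in [T]$, by (7) when $t\geq2$ and by $f\geq0$ when $t=1$. Thus monotonicity of $f$ gives (1c), its non-negativity gives (1d), and averaging (6) over $a=A_{t-1}$ gives

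$$v_t(i,S\cup j)-\mathbb{E}_\eta[v_{t-1}(\eta,S)]\ \geq\ f(u_i,j).$$

This holds with equality at $t=1$ and $S=\varnothing$. Therefore (1b) is equivalent to (4b). □

The theorem applies to each $(q,r,p)$ individually, so it remains true when any of the $p_{IJ}$ are fixed at zero. Fixing them all gives Proposition 4.1 of [10]. Retaining only single edges gives Proposition 4.3. Retaining the pairs $(I,j)$ with $I\subseteq\Gamma(j)$ gives Theorem 4.5, and retaining the pairs $(i,J)$ with $J\subseteq\Gamma(i)$ gives Theorem 4.6.

## 5 Conclusions

The facet theorem follows from changing one action in the last epoch, and the correspondence theorem follows from inequality (6). Neither proof evaluates a binomial probability. The first applies equally to any arrival distribution with full support on at least two types, once $1/n$ in (3) is replaced by the probability of type $i$. The second applies to edge weights $w_{ij}$, once they replace the right-hand sides of (1b) and (4b).

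We have not revisited the results of [10] on right-star faces, on ranking policies, or on empirical performance. That paper also reports facets of $Q$ whose coefficients are not all zero or one. It would be interesting to know whether changes confined to the last few epochs are enough to certify those.
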